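# A short proof of doubly robust asymptotic linearity for a targeted estimator of the treatment-specific mean

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Benkeser et al. (2017) showed that a targeted estimator of a treatment-specific mean is asymptotically linear if either the outcome regression or the propensity score is estimated consistently, provided that three score equations are approximately solved and certain remainder terms are negligible. We give a short proof. The score equations turn the estimator into an ordinary augmented inverse probability weighted estimator with one nuisance function shifted, and the classical bias formula for such estimators then gives the result. We keep the original remainder conditions, with two misprints corrected. We also keep a negligibility assumption that the original argument uses but its theorem does not list, and show that it is necessary. Consistency of the variance estimator is proved under the Donsker and mean-square convergence conditions given in the original paper.

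*Some key words:* Asymptotic linearity; Augmented inverse probability weighting; Doubly robust inference; Targeted minimum loss-based estimation.

## 1. INTRODUCTION

The bias of a doubly robust estimator of a treatment effect is an integrated product of two nuisance estimation errors. If only one error vanishes, the estimator is still consistent, but its bias can exceed its standard error and invalidate Wald intervals. Van der Laan (2014) removed this bias by requiring the nuisance estimators to solve two additional score equations. Theorem 1 of Benkeser et al. (2017) achieves the same with score equations built from univariate regressions alone.

The proofs of such results known to us have two stages. The first expands the uncorrected estimator and leaves a cross-product remainder that is not negligible. The second expands that remainder until the additional scores appear. In Benkeser et al. (2017) the two stages generate nine error terms. Díaz & van der Laan (2017) follow this plan for trials with missing outcomes, as do Dukes et al. (2021) for partially linear models. The closest and most economical treatments are those of Bonvini et al. (2024, § 3·1) and van der Laan et al. (2024), who study other estimators. They work with the inverse propensity score, or more generally a Riesz representer, and handle the two nuisance functions symmetrically through conditional expectations. We borrow that formulation. Both papers still start from the remainder of the uncorrected estimator and then correct it.

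This leads to two questions about the theorem of Benkeser et al. (2017).

1. Can it be proved without the second expansion?
2. Which of the assumptions surrounding its statement are needed?

For question 1, we show in § 3·2 that each additional score can be absorbed into a nuisance function before anything is expanded. The first expansion and one orthogonality relation, both of which the earlier proofs also use, then suffice. The device is related to that of Robins et al. (2007), extended by Rotnitzky et al. (2025), who use an estimating equation to replace one nuisance function by zero without changing the estimator. Here it is shifted by a univariate regression instead. For question 2, the proof gives an exact identity, and hence a necessary and sufficient condition for asymptotic linearity under the listed hypotheses. We compare our statement with the published one in § 3·3.

## 2. AUGMENTED INVERSE PROBABILITY WEIGHTING

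### 2·1. *Notation and setting*

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y$. Let
$$
q_0(w)=E(Y\mid A=1,W=w),\qquad g_0(w)=\mathrm{pr}(A=1\mid W=w),
$$
and assume that $g_0>\delta>0$. Write $P_0f$ for the integral of $f$ and $P_nf$ for its sample average. The target is $\psi_0=P_0q_0$. The average treatment effect is the difference between this parameter and its analogue for $A=0$.

Let $q_n$ and $g_n$ be the final, targeted nuisance estimators, with limits $q$ and $g$, and let $\psi_n=P_nq_n$. Benkeser et al. (2017) denote these by $\bar Q_n^*$, $g_n^*$, $\bar Q$, $g$ and $\psi_n^{*,c}$. Put $h_0=1/g_0$, $h_n=1/g_n$ and $h=1/g$.

Integrals and conditional expectations under $P_0$ treat fitted functions as fixed. As in the original paper, the expectations written down are taken to exist, and the limiting functions $D^*$, $D_A$ and $D_Y$ of § 3·1 are taken to be square-integrable. We call a term negligible if it is $o_p(n^{-1/2})$.

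### 2·2. *Two classical identities*

For functions $u$ and $v$ of $W$, define
$$
\phi(u,v)=u+Av(Y-u),\qquad \langle u,v\rangle=P_0(g_0uv).
$$
Then $P_n\phi(u,v)$ is the augmented inverse probability weighted estimator with regression $u$ and weight $v$ (Robins et al., 1994). Conditioning on $W$ gives $P_0\phi(u,v)=P_0\{u+g_0v(q_0-u)\}$, which is the familiar bias formula (Robins et al., 2008; Rotnitzky et al., 2021)
$$
P_0\phi(u,v)-\psi_0=P_0\{(u-q_0)(1-g_0v)\}=\langle u-q_0,\,h_0-v\rangle. \tag{1}
$$

For a function $V$ of $W$, possibly vector-valued, the regression of $u$ on $V$ among the treated is
$$
\Pi(u\mid V)=E(u\mid A=1,V)=E(g_0u\mid V)/E(g_0\mid V).
$$
Conditioning on $V$ shows that
$$
\langle k,\,u-\Pi(u\mid V)\rangle=0\quad\text{whenever $k$ is a function of $V$.} \tag{2}
$$

## 3. DOUBLY ROBUST INFERENCE VIA SHIFTED NUISANCE FUNCTIONS

### 3·1. *Existing estimator and conditions*

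Benkeser et al. (2017) use three univariate regressions,
$$
\bar Q_{0,r}=E(Y-q\mid A=1,g),\qquad g_{1,0,r}=E(A\mid q),\qquad g_{2,0,r}=E(Ah-1\mid q).
$$
Only $r=\bar Q_{0,r}$ and the ratio $s=g_{2,0,r}/g_{1,0,r}$ matter. We write $r_n=\bar Q^*_{n,r}$ and $s_n=g^*_{2,n,r}/g^*_{1,n,r}$ for their estimators. The original remainder terms also involve versions $r_{0n}$ and $s_{0n}$ that condition on $(g_n,g_0)$ and on $(q_n,q_0)$, respectively. Since $E(Ah-1\mid W)=g_0(h-h_0)$, all four are regressions among the treated:
$$
\begin{aligned}
r&=\Pi(q_0-q\mid g), & r_{0n}&=\Pi(q_0-q\mid g_n,g_0),\\
s&=\Pi(h-h_0\mid q), & s_{0n}&=\Pi(h-h_0\mid q_n,q_0).
\end{aligned} \tag{3}
$$

The three scores and their estimated versions are
$$
\begin{aligned}
D^*&=\phi(q,h)-P_0q, & D_A&=r(Ah-1), & D_Y&=As(Y-q),\\
D_n^*&=\phi(q_n,h_n)-\psi_n, & D_{A,n}&=r_n(Ah_n-1), & D_{Y,n}&=As_n(Y-q_n).
\end{aligned}
$$
Targeting is designed to make $B_n=P_nD_n^*$, $B_{A,n}=P_nD_{A,n}$ and $B_{Y,n}=P_nD_{Y,n}$ negligible. The proposed influence function and variance estimator are
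$$
D^\#=D^*-P_0D^*-I(g=g_0)D_A-I(q=q_0)D_Y,
$$
$$
\sigma_n^2=P_n(D_n^*-B_n-D_{A,n}-D_{Y,n})^2 .
$$

The hypotheses are expressed through the empirical process terms
$$
\begin{gathered}
M_n=(P_n-P_0)(D_n^*-D^*),\\
M_{A,n}=(P_n-P_0)(D_{A,n}-D_A),\qquad M_{Y,n}=(P_n-P_0)(D_{Y,n}-D_Y)
\end{gathered}
$$
and the second-order terms
$$
\begin{aligned}
R_n^*&=P_0\{(q_n-q_0)(g_n-g_0)(h_n-h)+(q_n-q)(g_n-g)h\},\\
R_{Q,n}&=P_0\{(g_n-g_0)(r_nh_n-r_{0n}h_0)\}-M_{A,n},\\
R_{g,n}&=\langle q_n-q_0,\,s_n-s_{0n}\rangle-M_{Y,n}.
\end{aligned} \tag{4}
$$
In the notation of the original appendices, the three integrals in (4) are $R_{1n}+R_{2n}$, $R_{3n}+R_{4n}$ and $\tilde R_{5n}+\tilde R_{6n}$, while $M_{A,n}=M_{1n}$ and $M_{Y,n}=\tilde M_{2n}$. To control the empirical process terms, Benkeser et al. (2017, § 2·2 and Appendices A and B) give the following condition.

*Condition* 1. Each of $D_n^*$, $D_{A,n}$ and $D_{Y,n}$ belongs to a fixed $P_0$-Donsker class with probability tending to one. Their $L^2(P_0)$-distances from $D^*$, $D_A$ and $D_Y$, respectively, tend to zero in probability.

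### 3·2. *Absorbing the additional scores*

The function $\phi$ is affine in each argument:
$$
\phi(q_n+r_n,h_n)=\phi(q_n,h_n)-D_{A,n},\qquad \phi(q_n,h_n-s_n)=\phi(q_n,h_n)-D_{Y,n}. \tag{5}
$$
Taking sample averages gives
$$
\psi_n+B_n-B_{A,n}=P_n\phi(q_n+r_n,h_n),\qquad \psi_n+B_n-B_{Y,n}=P_n\phi(q_n,h_n-s_n). \tag{6}
$$
Once the score equations are solved, $\psi_n$ therefore equals two augmented estimators simultaneously, one with a shifted regression and one with a shifted weight. We analyse the first when $g=g_0$ and the second when $q=q_0$. This choice is made only in the proof, so the analyst need not know which limit is correct. In Appendix A we apply (1) and (2) to (6) and obtain the following result.

**THEOREM 1.** *Suppose that $q=q_0$ or $g=g_0$, and that $B_n$, $B_{A,n}$, $B_{Y,n}$, $R_{Q,n}$ and $R_{g,n}$ are $o_p(n^{-1/2})$.*

(i) *We have*
$$
\psi_n-\psi_0=P_nD^\#+M_n+R_n^*+o_p(n^{-1/2}).
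$$
*Thus $\psi_n$ is asymptotically linear with influence function $D^\#$ if and only if*
$$
M_n+R_n^*=o_p(n^{-1/2}). \tag{7}
$$
*In that case $n^{1/2}(\psi_n-\psi_0)$ converges in distribution to $N(0,\sigma^2)$, where $\sigma^2=P_0(D^\#)^2$.*

(ii) *Under Condition 1, the terms $M_n$, $M_{A,n}$ and $M_{Y,n}$ are $o_p(n^{-1/2})$, and $\sigma_n^2\to\sigma^2$ in probability.*

### 3·3. *Relation to the published statement*

Theorem 1 is the theorem of Benkeser et al. (2017) with its background assumptions written out. Those authors assume in their § 2·2 that $M_n$ is negligible, and in their § 3·1 they discard $R_n^*$ as a second-order term. They therefore use (7), although their theorem does not list it. They also assert consistency of $\sigma_n^2$ without a separate argument, and we derive it from the conditions they give, collected in Condition 1. Read without any background assumptions, the published statement is false: Appendix B shows that the listed hypotheses imply neither asymptotic linearity nor consistency of $\sigma_n^2$.

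We have corrected two misprints. First, the published definition of $r_{0n}$ omits the conditioning on $A=1$, which is present in the definition of $r$ and is used in the original derivation. Second, $M_{A,n}$ and $M_{Y,n}$ enter the published $R_{Q,n}$ and $R_{g,n}$ with plus signs. Under Condition 1 the signs are immaterial, so Theorem 1 then holds with the published signs too. Without Condition 1, the exact identities (A2) and (A4) below show that the published signs require $M_n$ in part (i) to be replaced by $M_n-2M_{A,n}$ if $g=g_0$, and by $M_n-2M_{Y,n}$ if $q=q_0$. Appendix B shows that this difference can matter. Huo (2024) has also reported irregularities in the original formulations, in a simulation study.

## 4. CONCLUDING REMARKS

The shift explains the form of the influence function. Since $r=0$ or $s=0$, the calculation in (5), together with (1), gives
$$
D^\#=\phi(q+r,\,h-s)-\psi_0 .
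$$
This is the usual influence function, evaluated after the incorrect limit has been adjusted by regressing its error on the correct one.

The separate terms in (4) appear in our proof only because the original hypotheses are phrased in them. The argument itself produces one empirical process term and one bias term. By (1) and (2), the bias equals
$$
\begin{aligned}
&\langle h_0-h_n,\,(q_n-q)+(r_n-r_{0n})\rangle &&\text{if } g=g_0,\\
&\langle q_0-q_n,\,(h_n-h)-(s_n-s_{0n})\rangle &&\text{if } q=q_0.
\end{aligned}
$$
Under Condition 1 and the score equations, negligibility of the relevant inner product can replace the assumptions on all three terms in (4). Product remainders of this kind also underlie the results of Bonvini et al. (2024) and van der Laan et al. (2024). Like the original theorem, ours does not assert that any particular learner or targeting algorithm satisfies its hypotheses.

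## APPENDIX A

### *Proof of Theorem* 1

By (3), if $g=g_0$ then $D_Y=0$, and $D_A$ has mean zero given $W$. If $q=q_0$ then $D_A=0$, and $D_Y$ has mean zero given $W$. In both cases $D^\#=D^*-P_0D^*-D_A-D_Y$ and $P_0D^\#=0$.

*Part* (i) *when $g=g_0$.* Write $P_n=(P_n-P_0)+P_0$ in the first equation of (6). Evaluating the first summand by (5) and the second by (1) gives
$$
\psi_n-\psi_0+B_n-B_{A,n}=P_nD^\#+M_n-M_{A,n}+P_0\{(g_n-g_0)h_n(q_n+r_n-q_0)\}. \tag{A1}
$$
By (2) with $V=(g_n,g_0)$ and $k=(g_n-g_0)h_0^2$, we have $P_0\{(g_n-g_0)h_0(q+r_{0n}-q_0)\}=0$. Subtracting this from the last term of (A1) rewrites that term as
$$
P_0[(g_n-g_0)\{(q_n-q_0)h_n-(q-q_0)h_0\}]+P_0\{(g_n-g_0)(r_nh_n-r_{0n}h_0)\}.
$$
By (4) with $g=g_0$, these summands are $R_n^*$ and $R_{Q,n}+M_{A,n}$. Hence
$$
\psi_n-\psi_0=P_nD^\#+M_n+R_n^*+(R_{Q,n}-B_n+B_{A,n}). \tag{A2}
$$

*Part* (i) *when $q=q_0$.* In the same way, the second equation of (6) gives
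$$
\psi_n-\psi_0+B_n-B_{Y,n}=P_nD^\#+M_n-M_{Y,n}+\langle q_n-q_0,\,h_0-h_n+s_n\rangle. \tag{A3}
$$
By (2) with $V=(q_n,q_0)$ and $k=q_n-q_0$, we have $\langle q_n-q_0,h_0-h+s_{0n}\rangle=0$. Subtracting this from the last term of (A3) rewrites that term as
$$
\langle q_n-q_0,\,h-h_n\rangle+\langle q_n-q_0,\,s_n-s_{0n}\rangle .
$$
These summands are $R_n^*$ and $R_{g,n}+M_{Y,n}$, because $g_nh_n=gh=1$ implies $(g_n-g_0)(h_n-h)+(g_n-g)h=g_0(h-h_n)$. Hence
$$
\psi_n-\psi_0=P_nD^\#+M_n+R_n^*+(R_{g,n}-B_n+B_{Y,n}). \tag{A4}
$$

The terms in parentheses in (A2) and (A4) are negligible by hypothesis. The central limit theorem applied to $P_nD^\#$ completes part (i).

*Part* (ii). We use two standard facts about a $P_0$-Donsker class $\mathcal F$.

(a) If $f_n\in\mathcal F$ with probability tending to one and $P_0(f_n-f)^2=o_p(1)$ for a fixed $f\in L^2(P_0)$, then $(P_n-P_0)(f_n-f)=o_p(n^{-1/2})$ (van der Vaart, 1998, Lemma 19.24).

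(b) If $\sup_{f\in\mathcal F}|P_0f|<\infty$, then $\sup_{f\in\mathcal F}|(P_n-P_0)f^2|\to0$ in outer probability (van der Vaart & Wellner, 1996, Lemma 2.10.14).

Let $(f_n,f)$ be any of the three pairs in Condition 1, with Donsker class $\mathcal F$. Fact (a) makes the corresponding empirical process term negligible. Fact (b), applied to the Donsker class $\{f'-f:f'\in\mathcal F,\ P_0(f'-f)^2\leqslant1\}$, gives $P_n(f_n-f)^2=o_p(1)$. In particular, $B_n=P_nD^*+o_p(1)=P_0D^*+o_p(1)$. The triangle inequality in $L^2(P_n)$ now gives $\sigma_n=\{P_n(D^\#)^2\}^{1/2}+o_p(1)$, which tends to $\sigma$ by the law of large numbers. $\square$

## APPENDIX B

### *Need for the background assumptions*

These examples support § 3·3 and play no part in the proof. Let $W$, $A$ and $Y$ be independent, with $W$ uniform on $(-1,1)$ and with $A$ and $Y$ Bernoulli with mean $1/2$. Then $q_0=g_0=\psi_0=1/2$. For $\alpha_n\to0$ and a convergent sequence $\beta_n\in[0,1]$, take
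$$
h_n(w)=2+\beta_nw,\qquad q_n(w)=\alpha_nw+\frac{P_n\{Ah_n(Y-\alpha_nW)\}}{P_n(Ah_n)},\qquad r_n=0 .
$$
All constructions in this appendix are well defined with probability tending to one. We have $q=q_0$ and $B_n=B_{A,n}=M_{A,n}=R_{Q,n}=0$. The term $M_n$ is negligible, since $D_n^*-D^*$ is a linear combination of finitely many fixed bounded functions with $o_p(1)$ coefficients. From $P_0(Ah_n)=1$ and $P_0(Ah_nW)=\beta_n/6$ we obtain
$$
\psi_n-\psi_0=-\alpha_n\beta_n/6+O_p(n^{-1/2}). \tag{B1}
$$

*Assumption* (7) *cannot be omitted.* Take $\alpha_n=\beta_n=n^{-1/8}$ and $s_n=0$. Then $g=g_0$, so $s=s_{0n}=0$ and $B_{Y,n}=M_{Y,n}=R_{g,n}=0$. The listed hypotheses hold with either choice of signs, and so does Condition 1. Nevertheless, $n^{1/2}(\psi_n-\psi_0)$ diverges by (B1).

*The signs in* (4) *matter without Condition* 1. Take $\alpha_n=n^{-1/4}$ and $\beta_n=1$, so that $R_n^*=0$, $s=0$ and $s_{0n}(w)=w$. Let $s_n(w)=w/2$, except at one treated observation, where its value is chosen to make $B_{Y,n}=0$. Then $M_{Y,n}=\alpha_n/12$ and $\langle q_n-q_0,s_n-s_{0n}\rangle=-\alpha_n/12$. Thus $R_{g,n}$ with the published sign is zero and (7) holds, yet $n^{1/2}(\psi_n-\psi_0)$ again diverges.

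*Variance estimation needs more than* (7). Take $\alpha_n=1/n$ and $\beta_n=0$. Let $s_n=0$, except at two treated observations, where its values are chosen to make $D_{Y,n}$ equal to $n$ and $-n$. Then $B_{Y,n}=M_{Y,n}=R_{g,n}=R_n^*=0$, so the listed hypotheses and (7) hold. However, $\sigma_n^2\to\infty$ in probability.
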